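# Fast summation of transmission delays for neural fields on surfaces of genus zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider neural fields on a surface of genus zero, with a delay equal to a constant plus the least travel time between two points. The conduction speed is bounded below and otherwise arbitrary. Let the mesh have $M$ triangles and $O(\sqrt M)$ boundary edges, and let the time step be comparable to the mesh size. We prove that every delay can be rounded up or down to a whole number of steps so that all delayed sums can be formed, for arbitrary signals, in $O(M\log^4M)$ operations per step instead of $O(M^2)$. If no rounding is needed, $O(M\log M)$ operations suffice. For kernels that are finite sums of exponentials of the delay with separable weights, and for Lipschitz data, this gives a first-order space-time finite element solver. With delays available at unit cost, its work, including the setup, is linear in the number of unknowns up to logarithms. In three dimensions, every summation network of this kind can be forced to have almost quadratic size.

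*Key words.* Neural fields, transmission delays, space-time methods, fast summation, planar metrics

*AMS subject classifications.* 65R20, 65M60, 65Y20, 05C10, 92C20

## 1. Introduction

The cost of simulating a delayed neural field is dominated by one operation. In every time step, each of $M$ points collects a signal from every other point, and each pair has its own delay. Done directly, as in [2], this takes $O(M^2)$ operations. Hutt and Rougier [3] reduce the cost with Fourier transforms, which requires translation invariance. Lima and Buckwar [4] use interpolation, which requires smoothness. Polner, van der Vegt and van Gils [1] introduced a space-time finite element method (dGcG-FEM) for general domains, kernels and delays, but it again visits every pair of elements. This leaves open whether a folded, heterogeneous cortex is inherently more expensive to simulate than a flat, homogeneous one.

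Fast methods from other fields do not settle the question. Plane-wave and butterfly algorithms [5, 6] use a Euclidean or smooth phase, whereas travel times have cut loci and may be only Lipschitz continuous. Almost linear methods exist for distance kernels on trees [7]. For planar graphs with arbitrary weights, Voronoi methods solve related all-pairs problems in subquadratic time, with exponents down to $5/3$ [8, 9].

We show that for travel-time delays on a surface of genus zero, neither symmetry nor smoothness is needed. Under the mesh assumptions of the abstract, all pairs can be served to within one time step by $O(M\log^4M)$ shared delay lines (Theorem 4.5). The reason is geometric. Signals that cross a closed curve of travel length $L$ reach the points on its other side with only $O((L/\varepsilon)^2)$ different timing patterns at resolution $\varepsilon\le L$, whatever the medium is (Proposition 4.2).

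Several ingredients are known:

- Sharing partial delayed sums underlies the fast Radon transform [10].
- Distance patterns are composed recursively in planar distance oracles [11, 12].
- Li and Parter [13] bounded the number of patterns cubically, and Le [12] used approximate patterns.
- A quadratic bound for unweighted graphs was conjectured in [14]. We recall, without having checked it, that a recent preprint of Fredslund-Hansen, Mozes and Weimann proves it. That bound is essentially our Lemma 4.1, which is also a form of the bound on weakly separated sets [15, 16]. We do not claim the lemma as new.

Our contributions are the quadratic bound at every resolution for real, nonsymmetric travel times, the summation theorem with its fast setup, and the three-dimensional obstruction. The proof of the first is modelled on area arguments in filling geometry [17, 18].

Section 2 states the model. Section 3 describes the discretization and the summation algorithm, and Section 4 analyzes them. Section 5 gives examples and the obstruction.

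## 2. Neural fields with travel-time delays

Let $\Omega$ be a compact polyhedral surface, homeomorphic to a sphere with zero or more disjoint discs removed. This includes polygonal domains in the plane. A curved surface is identified with a polyhedral one through its element maps. We study

$$\frac{\partial u}{\partial t}(t,x)=-\alpha u(t,x)+\int_\Omega J(x,r)\,S\big(u(t-\tau(x,r),r)\big)\,dr,\qquad 0<t\le T, \tag{2.1}$$

with $u=u_0$ for $t\le0$. Here $\alpha>0$ and $dr$ is a finite measure.

Each oriented polygonal path $\gamma$ has a *travel time* $\ell(\gamma)$. We assume only that $\ell$ is additive under subdivision and that

$$0\le \ell(\gamma)\le \operatorname{length}(\gamma). \tag{2.2}$$

Thus the speed is at least one, in suitable units. It may be discontinuous, anisotropic, and different in opposite directions. The delay is

$$\tau(x,r)=\tau_0+\rho(x,r),\qquad \rho(x,r)=\inf\{\ell(\gamma):\gamma\text{ runs from }r\text{ to }x\}, \tag{2.3}$$

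where $\tau_0\ge0$. By (2.2), $\tau$ is Lipschitz continuous.

For the connectivity we take $J(x,r)=F(x,r,\tau(x,r))$, with a real-valued function

$$F(x,r,s)=\sum_{\nu=1}^{\nu_0}a_\nu(x)\,b_\nu(r)\,e^{-\mu_\nu s},\qquad \mu_\nu\in\mathbb C. \tag{2.4}$$

## 3. The space-time method with delay networks

### 3.1. The discretization

Triangulate $\Omega$ with longest edge $h$. Let $M\ge2$ be such that there are at most $M$ triangles and at most $\sqrt M$ boundary edges. For quasi-uniform meshes on a fixed surface we can take $M\asymp h^{-2}$. Let $k$ be the time step, and put

$$t_n=nk,\qquad I_n=(t_{n-1},t_n],\qquad W=\max(1,h/k).$$

Let $X\subset\Omega$ be a finite set of *nodes*, for example quadrature points. Each node is assigned to one triangle containing it, with at most $\kappa$ nodes per triangle. Except in Theorem 4.6, constants depend only on $\kappa$.

For the solver we use the dGcG-FEM of [1] with linear elements and the vertex rule in space. Then $X$ is the set of vertices and $u_h=\sum_xU_x(t)\phi_x$, where the $\phi_x$ are hat functions. On $I_n$, each $U_x$ is a polynomial of degree at most $q$, and

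$$\int_{I_n}(\dot U_x+\alpha U_x)v\,dt+[U_x]_{n-1}\,v(t_{n-1}^+)=\mathcal Q_n(vG_x) \tag{3.1}$$

for all such polynomials $v$. Here $[\,\cdot\,]_{n-1}$ is the jump at $t_{n-1}$, $\mathcal Q_n$ is the Gauss rule with $q+1$ points, and

$$G_x(t)=\sum_{r\in X}w_r\,F\big(x,r,\tilde\tau(x,r)\big)\,S\big(U_r(t-\tilde\tau(x,r))\big),\qquad w_r=\int_\Omega\phi_r . \tag{3.2}$$

The delays $\tilde\tau$ are multiples of $k$ and are chosen below. For $t\le0$ we set $U_r(t)=u_0(t,r)$, extending the history to the left by its earliest value.

### 3.2. How to share the delayed sums?

A *delay network* on $X$ is a finite acyclic directed graph. Its vertices are called *gates* and its edges *lines*. It has the following properties:

- Every node has an input gate, with no incoming lines, and an output gate.
- Every line carries a delay in $\{0,k,2k,\dots\}$.
- Exactly one path leads from input $r$ to output $x$, for all $r,x\in X$.

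We write $\tilde\tau(x,r)$ for the total delay of that path. The *size* of the network is its number of lines.

Each gate adds the signals arriving on its lines. Inputs $f_r$ therefore produce the outputs

$$\sum_{r\in X}f_r\big(t-\tilde\tau(x,r)\big).$$

If the gates keep their past values in buffers, one time step costs $O(1)$ operations per line and uses no future input. Multiplying the signal on each line of delay $a$ by $e^{-\mu a}$ inserts the factor $e^{-\mu\tilde\tau(x,r)}$. Hence $(q+1)\nu_0$ copies of the network evaluate (3.2) at all Gauss points.

Two receivers can share a partial sum if they see a set of sources with almost the same relative timing. For a finite set $E$, write $\operatorname{osc}_Ef=\max_Ef-\min_Ef$ and

$$\delta_E(x,y)=\operatorname{osc}_E\big(\tau(x,\cdot)-\tau(y,\cdot)\big).$$

This is a pseudometric.

Consider a tree of nonempty *clusters* $R\subset X$, of height $H\ge1$. Its root is $X$, its leaves are singletons, and every other cluster is partitioned by its at most $\max(2,\kappa)$ children. A *system of representatives with tolerance $\varepsilon$* consists of sets $X_R\subset X$ and, for each child $R'$ of $R$, a map $p_{R'}:X_R\to X_{R'}$ such that

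$$\delta_{R'}\big(x,p_{R'}(x)\big)\le\varepsilon. \tag{3.3}$$

We require $X_R=X$ at the root and $|X_R|=1$ at the leaves. Put $\Sigma=\sum_R|X_R|$.

**Proposition 3.1.** *If $\varepsilon=k/(6H)$, such a system gives a delay network of size $O(H\Sigma)$ with $|\tilde\tau-\tau|<k$. If $\varepsilon=k/2$ and all delays between nodes are multiples of $k$, it gives a network of size $O(\Sigma)$ with $\tilde\tau=\tau$. The work of the construction obeys the same bounds.*

*Proof.* Choose $r_R\in R$ for each cluster. Create a gate $(R,x)$ for each $x\in X_R$, the leaf gates being the inputs. For each child $R'$ of $R$, draw a line from $(R',p_{R'}(x))$ to $(R,x)$, of provisional length

$$\tau(x,r_{R'})-\tau(x,r_R).$$

This length may be negative. Join $(X,x)$ to output $x$ by a line of length $\tau(x,r_X)$.

Exactly one path leads from each $r\in R$ to $(R,x)$. By induction using (3.3), its length differs from $\tau(x,r)-\tau(x,r_R)$ by at most $\varepsilon$ times the height of $R$. In the second case of the proposition the left side of (3.3) is a multiple of $k$, hence zero. All lengths are then exact and are multiples of $k$.

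In the first case, round every length to the nearest multiple of $\varepsilon$. The length of each input-output path is now within $H\varepsilon+(H+1)\varepsilon/2\le k/3$ of the true delay. Put $s=6H$ and make copies $(g,j)$, $0\le j<s$, of every gate $g$. Replace a line $g'\to g$ of length $a\varepsilon$ by the lines

$$\big(g',(a+j)\bmod s\big)\longrightarrow(g,j)\qquad\text{of length }k\lfloor (a+j)/s\rfloor .$$

Identify all copies of each input. By induction, a path of length $A\varepsilon$ from an input to $g$ has a unique lift ending at $(g,j)$, and this lift has length $k\lfloor(A+j)/s\rfloor$. Keep only the copies $j=s/2$ of the outputs. This rounds every total length to a nearest multiple of $k$. Thus $|\tilde\tau-\tau|\le 5k/6$, and in particular $\tilde\tau\ge0$.

It remains, in both cases, to remove negative lengths. Let $\pi(g)=0$ at outputs. At other gates let $\pi(g)$ be the least length of a path from an input to $g$. Add $\pi(g')-\pi(g)$ to the length of each line $g'\to g$. Input-output lengths do not change, and internal lines become nonnegative. The line into output $x$ gets the length $\min_r\tilde\tau(x,r)\ge0$. ∎

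## 4. Complexity and error analysis

We must find a cluster tree for which $\Sigma$ is almost linear in $M$. We begin by counting integer patterns.

**Lemma 4.1.** *Let $\mathcal F$ be a family of integer-valued functions on $\mathbb Z/m\mathbb Z$ with $f(0)=0$ and $|f(i+1)-f(i)|\le1$. Suppose that no difference $\varphi=f-g$ of two members has four points $i_1,i_2,i_3,i_4$ in cyclic order with*

$$\min\{\varphi(i_1),\varphi(i_3)\}>\max\{\varphi(i_2),\varphi(i_4)\}. \tag{4.1}$$

*Then $|\mathcal F|\le2m^2$.*

*Proof.* Let $N_j$ be the number of restrictions to $\{0,\dots,j\}$, and let $j\le m-2$. For a restriction $p$, let $I_p\subset[p(j)-1,p(j)+1]$ be the interval spanned by the values of its extensions at $j+1$. There are at most $1+|I_p|$ such values.

Let $p\ne p'$ and $p(j)=p'(j)$. We may assume $p(i)>p'(i)$ for some $0<i<j$. Any extensions $f$ of $p$ and $g$ of $p'$ satisfy $f(j+1)\le g(j+1)$, since otherwise (4.1) holds at $i,j,j+1,0$. So $I_p$ and $I_{p'}$ have disjoint interiors.

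For each of the at most $2j+1$ values of $p(j)$, the lengths $|I_p|$ therefore sum to at most $2$. Hence $N_{j+1}\le N_j+2(2j+1)$, and $N_{m-1}\le1+2(m-1)^2$. ∎

This proof does not apply to rounded real patterns, because rounding creates configurations (4.1). Instead we pass to a very fine scale and show that each coarse pattern away from the boundary accounts for many fine ones.

**Proposition 4.2.** *Let $G$ be a finite connected graph drawn without crossings in a closed disc, whose boundary is a cycle $Z$ of $G$. Give each edge a finite nonnegative travel time in each direction, and let $d(x,c)$ be the least time from $c$ to $x$. Let $L$ be the sum, over the edges of $Z$, of the larger of their two times. Put*

$$\delta(x,y)=\operatorname{osc}_Z\big(d(x,\cdot)-d(y,\cdot)\big).$$

*If $Y$ is a set of vertices with $\delta(x,y)>\varepsilon$ for all distinct $x,y\in Y$, then*

$$|Y|\le(1+15L/\varepsilon)^2.$$

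*Proof.* **Step 1: reduction to a triangulation with times 0 and 1.** The strict inequalities survive small perturbations, so it suffices to treat positive rational times. After rescaling, all times are integers at least $3$, and $\varepsilon$ is as large as we wish.

Subdivide an edge with times $a\ge b$ into $a$ edges. Give them time $1$ in the slower direction, and times in $\{0,1\}$ summing to $b$ in the other. The graph is now simple, and $Z$ has $L$ edges.

Consider an inner face with boundary walk $v_1,\dots,v_n$. Draw $n$ concentric cycles $v_1^j,\dots,v_n^j$ inside it. With $v_i^0=v_i$, join $v_i^j$ to $v_i^{j+1}$ and $v_{i+1}^{j+1}$ for $0\le j<n$. Join the innermost cycle to a central vertex. Give all new edges time $1$ in both directions.

This creates no shortcut. A path across the face that avoids the centre projects to a boundary walk that is no slower, and one through the centre takes time at least $2n$. So we may assume that $G$ triangulates the disc and that all times lie in $\{0,1\}$. In particular,

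$$\delta(x,y)\le2\quad\text{for adjacent }x,y. \tag{4.2}$$

**Step 2: the total number of patterns.** Fix $c_0\in Z$, and call the function $d(x,\cdot)-d(x,c_0)$ on $Z$ the *pattern* of $x$. Given $x$ and $y$, let $\varphi=d(x,\cdot)-d(y,\cdot)$ on all of $G$. By the triangle inequality, $\varphi\le\varphi(c)$ on a fastest path from $c$ to $x$, and $\varphi\ge\varphi(c)$ on a fastest path from $c$ to $y$.

Suppose that (4.1) held at $c_1,\dots,c_4\in Z$. Then the paths from $c_1,c_3$ to $y$ would be disjoint from the paths from $c_2,c_4$ to $x$, which is impossible in a disc. By Lemma 4.1 there are at most $2L^2$ patterns.

**Step 3: patterns in a shell.** Let $j\ge0$ be an integer, and suppose that $\delta(y,c)>j$ for all $c\in Z$. We claim that more than $j/2$ patterns satisfy

$$j<\delta(\cdot,y)\le j+2. \tag{4.3}$$

Let $B$ be the component of $y$ in the subgraph induced by $\{\delta(\cdot,y)\le j\}$. Let $G'$ be the component of $G-B$ containing $Z$. The connected set $B$ lies in one face of $G'$. The boundary $\Gamma$ of that face is connected and meets every path from $Z$ to $y$.

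Each edge of $\Gamma$ borders a triangle of $G$ inside this face. The third vertex of the triangle is not in $G'$, since otherwise the triangle would be the whole face. So that vertex is in $B$. Every vertex of $\Gamma$ is therefore adjacent to $B$ without belonging to it, and satisfies (4.3) by (4.2).

Fix $v_0\in\Gamma$. For $c\in Z$ we have

$$d(y,c)-d(v_0,c)=\min_{v\in\Gamma}\big[d(y,v)+d(v,c)-d(v_0,c)\big].$$

The oscillation of a minimum is at most the largest oscillation of its terms. Hence

$$\max_{v\in\Gamma}\delta(v,v_0)\ge\delta(y,v_0)>j.$$

Along $\Gamma$ the function $\delta(\cdot,v_0)$ thus goes from $0$ to a value above $j$ in steps of at most $2$. It takes more than $j/2$ values, which proves the claim.

**Step 4: packing.** Consider first the points of $Y$ within $\delta$-distance $\varepsilon/3$ of a vertex of $Z$. The corresponding vertices are more than $\varepsilon/3$ apart in $\delta$, hence more than $\varepsilon/6$ edges apart on $Z$. There are at most $1+6L/\varepsilon$ such points.

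Around each remaining point, sum the claim over even $j$ with $j+2\le\varepsilon/3$. For large $\varepsilon$, the ball of radius $\varepsilon/3$ contains at least $\varepsilon^2/100$ patterns. These balls are disjoint, so Step 2 gives

$$|Y|\le1+6L/\varepsilon+200L^2/\varepsilon^2.\qquad∎$$

The exponent $2$ is sharp, since $\delta(x,y)=2|x-y|$ in a Euclidean disc.

Next we construct the clusters. Regard $\Omega$ as a subset of the sphere. A *piece* $P$ is a connected subgraph of the mesh, together with a nonempty set of mesh triangles that are faces of it. We call these its *own triangles*, and its other faces *holes*. Every hole is an open disc. Let $n(P)$ be the number of own triangles, and $b(P)$ the total number of edges in the boundary walks of the holes. The whole mesh is a piece with $n\le M$ and $b\le\sqrt M$.

We use Miller's separator theorem [19] in the following form. Let a 2-connected plane graph, possibly with parallel edges, have $N$ faces, all triangles. Give the faces nonnegative weights of total $1$, none exceeding $2/3$. Then one can find in time $O(N)$ a simple cycle with $O(\sqrt N)$ edges that has weight at most $2/3$ on each side. The next lemma is a standard type of consequence.

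**Lemma 4.3.** *One can construct in time $O(M\log M)$ a tree of pieces of height $O(\log M)$, rooted at the whole mesh, with the following properties. Each leaf has one own triangle. Every other piece has at most two children, which partition its own triangles. On every level, $\sum_Pb(P)^2\le CM$.*

*Proof.* Let $n=n(P)\ge2$ and $b=b(P)$. Add a vertex in each hole and join it to every corner of the boundary walk. The resulting graph has $n+b$ faces, each bounded by a simple triangle, so it is 2-connected.

Apply the separator theorem. On even levels, including the root, put equal weights on the own triangles. On odd levels put equal weights on the $b\ge3$ added triangles. Let $\gamma$ be the cycle obtained. The children are the two closed sides of $\gamma$, with the added vertices deleted. A side without own triangles is discarded.

Each child is connected. Indeed, added vertices are pairwise nonadjacent. On either side, the triangles at an added vertex form a fan, and the old edges of this fan connect its neighbours.

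If side $i$ contains $b_i$ added triangles, then $b(P_i)\le b_i+|\gamma|$. Therefore

$$\sum_ib(P_i)^2\le1.1\,(b_1^2+b_2^2)+C(n+b)\le1.1\,(b_1^2+b_2^2)+0.1\,b^2+Cn .$$

We have $b_1^2+b_2^2\le b^2$ on even levels and $b_1^2+b_2^2\le\frac59b^2$ on odd levels. From one level to the next, $\sum b(P)^2$ is thus multiplied alternately by at most $1.2$ and $0.72$, and increased by $O(M)$. Since $1.2\cdot0.72<1$, it stays $O(M)$. Finally, $n$ is multiplied by at most $2/3$ every two levels, and each level costs $O(M)$ operations. ∎

The cluster $R(P)$ consists of the nodes assigned to own triangles of $P$. We omit empty clusters and split the last clusters into singletons. This gives a cluster tree of height $H=O(\log M)$.

**Lemma 4.4.** *Let $0<\varepsilon\le k$, and let $E\subset\Omega$ be a finite set disjoint from the holes of $P$. If $Y\subset X\setminus R(P)$ and $\delta_E>\varepsilon$ on distinct pairs of $Y$, then*

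$$|Y|\le C\,(Wk/\varepsilon)^2\,b(P)^2 .$$

*Proof.* For every pair in $Y\times E$ choose a nearly fastest polygonal path. These paths and the mesh form a finite connected plane graph, once we place vertices at their intersections. Let $d$ be its travel-time distance. If the paths are close enough to optimal, the inequalities $\delta_E>\varepsilon$ remain true with $d$ in place of $\tau$.

Each point of $Y$ lies in the closure of a hole $D$. Cut the part of the graph in $\bar D$ open along the boundary walk of $D$. This gives a graph as in Proposition 4.2, with a distance $d_D$. By (2.2), $L\le hb_D$, where $b_D$ is the number of mesh edges in the walk. For a point on $\partial D$ we choose any one of its copies.

Split a path from $r\in E$ to $x\in\bar D$ at its last point outside $D$. This shows that

$$d(x,r)=\min_{c\in Z}\big[d_D(x,c)+d(c,r)\big].$$

Consequently

$$\operatorname{osc}_E\big(d(x,\cdot)-d(y,\cdot)\big)\le\operatorname{osc}_Z\big(d_D(x,\cdot)-d_D(y,\cdot)\big).$$

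By Proposition 4.2, $|Y\cap\bar D|\le(1+15hb_D/\varepsilon)^2\le(16Wkb_D/\varepsilon)^2$. Sum over the holes, using $\sum_D b_D=b(P)$. ∎

We can now state the main result.

**Theorem 4.5.** *Let $\Omega$ and $\tau$ be as in Section 2, and let the mesh and nodes be as in Section 3.1. With constants depending only on $\kappa$, the following hold.*

*(a) There is a delay network on $X$ of size $O(W^2M\log^4M)$ such that $|\tilde\tau(x,r)-\tau(x,r)|<k$ for all $x,r\in X$.*

*(b) If all delays between nodes are multiples of $k$, there is a network of size $O(W^2M\log M)$ with $\tilde\tau=\tau$.*

*(c) A network with the accuracy in (a) and size $O(W^2M\log^9M)$ can be constructed deterministically with $W^3M^{3/2}\log^{O(1)}M$ operations and evaluations of $\tau$.*

*Proof.* Going down the tree, let $X_{R'}$ be a maximal subset of $X_R$ whose points are more than $\varepsilon$ apart in $\delta_{R'}$. Maximality gives (3.3). For $R=R(P)$, Lemma 4.4 with $E=R$ gives

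$$|X_R|\le|R|+C(Wk/\varepsilon)^2b(P)^2. \tag{4.4}$$

By Lemma 4.3, $\Sigma\le C(Wk/\varepsilon)^2M\log M$. Parts (a) and (b) follow from Proposition 3.1.

For (c), take $\varepsilon=k/(6H)$. We select representatives using delays from the boundary only. Let $R'=R(P)$ be a child of $R$. The points of $X_R\cap R'$ represent themselves, and we put $Y=X_R\setminus R'$.

Divide each edge on the boundary of a hole of $P$ into $\lceil8h/\varepsilon\rceil$ equal parts, and let $E$ be the set of their endpoints. Then $|E|\le CW\sqrt M\log M$. Every path from $r\in R'$ to $x\in Y$ meets the boundary of a hole. A detour from there to $E$ and back gives

$$\rho(x,r)\le\min_{c\in E}\big[\rho(x,c)+\rho(c,r)\big]\le\rho(x,r)+\varepsilon/4 .$$

Hence $\delta_{R'}\le\delta_E+\varepsilon/2$ on $Y$. Fix $c_0\in E$ and compute the vectors $z_x=(\tau(x,c)-\tau(x,c_0))_{c\in E}$. They satisfy

$$\|z_x-z_y\|_\infty\le\delta_E(x,y)\le2\|z_x-z_y\|_\infty .$$

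It thus suffices to partition the vectors into groups of diameter at most $\varepsilon/4$, and to take one representative from each group.

We cut along sparsely occupied strips, in the spirit of [20]. Put $\lambda=\lceil\log_2(\kappa M)\rceil$. Start with one group and process the coordinates in turn. Whenever the range of a group in the current coordinate exceeds $\varepsilon/4$, divide that range into $C_0\lambda^2$ equal strips.

If the constant $C_0$ is large, some interior strip contains at most $1/(2\lambda)$ times as many points as lie on its less populated side. Otherwise the cumulative counts from the two ends would grow by a factor $1+1/(2\lambda)$ at every strip until they met, and one of them would exceed $\kappa M$. Set the points of that strip aside, and split the group into its two sides.

A point lies on the smaller side at most $\lambda$ times, so at most half of the points are set aside. The final groups have diameter at most $\varepsilon/4$. Different groups are more than $\varepsilon/(4C_0\lambda^2)$ apart. By Lemma 4.4, there are at most $C\lambda^4(Wk/\varepsilon)^2b(P)^2$ of them.

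Repeat the procedure on the points set aside. After at most $\lambda+1$ rounds none remain. So (4.4) holds with an additional factor $O(\log^5M)$, which gives the stated size.

A round requires sorting in each coordinate and fewer than $|Y|$ cuts. Each cut is found by $O(\lambda^2)$ binary searches. The work for this child is therefore $|X_R|\,|E|\log^{O(1)}M$. Summing over the tree proves (c). ∎

For bounded $W$, the construction in (c) reads only a vanishing fraction of the $M^2$ delays. No assumption on the signals enters the theorem, so it also covers noisy input, spikes and discontinuous firing rates.

For the solver we apply Theorem 4.5(c) with $\tau_0$ replaced by $\max(\tau_0,k)$. Then $\tilde\tau\ge k$ and $|\tilde\tau-\tau|<2k$. In particular, (3.2) involves only earlier time slabs.

**Theorem 4.6.** *Fix $\Omega$, $T$, $q$ and data of the form (2.3)–(2.4). Suppose that $S$ is bounded and Lipschitz continuous, $u_0$ is Lipschitz continuous, and $F$ is Lipschitz continuous for $s$ in bounded intervals. Then, for sufficiently small $k$,*

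$$\|u_h-u\|_{L^\infty((0,T)\times\Omega)}\le C(h+k).$$

*On quasi-uniform meshes with $k\asymp h$, there are $\mathcal N\asymp h^{-3}$ space-time unknowns, and $u_h$ is computed with $\mathcal N\log^{O(1)}\mathcal N$ operations and evaluations of the data. This includes the construction of the network.*

*Proof.* The solution of (2.1) exists by Picard iteration. It is bounded and Lipschitz continuous in $t$. Since $J$ and $\tau$ are Lipschitz continuous, so is the integral in (2.1), as a function of $(t,x)$. By variation of constants, $u$ and $\partial_tu$ are Lipschitz continuous on $(0,T]\times\Omega$. Replacing the integral by the vertex rule and $\tau$ by $\tilde\tau$ therefore changes the right side of (2.1) by $O(h+k)$.

Put $f_x=-\alpha U_x+G_x$ and $e_n=\max_x\sup_{t\le t_n}|U_x(t)-u(t,x)|$. On $I_n$ we then have

$$|f_x-\partial_tu(\cdot,x)|\le C(e_n+h+k).$$

The Gauss rule integrates $U_xv$ exactly. Taking $v=1$ in (3.1), and separately scaling (3.1) to the unit interval, gives

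$$U_x(t_n^-)=U_x(t_{n-1}^-)+\mathcal Q_nf_x,\qquad \sup_{I_n}|U_x-U_x(t_{n-1}^-)|\le Ck\sup_{I_n}|f_x| .$$

Also $\mathcal Q_n\partial_tu=u(t_n)-u(t_{n-1})+O(k^2)$. It follows that

$$e_n\le C(h+k)+Ck\sum_{j\le n}e_j .$$

The discrete Grönwall inequality and linear interpolation in space give the error bound.

On quasi-uniform meshes, $W=O(1)$ and $M\asymp h^{-2}$. The setup costs $M^{3/2}\log^{O(1)}M$ operations. Each of the $O(\sqrt M)$ steps advances $(q+1)\nu_0$ networks and solves one linear system of order $q+1$ per vertex. ∎

Direct summation on the same meshes costs order $h^{-5}=\mathcal N^{5/3}$.

## 5. Examples

### 5.1. Prescribed edge delays

Give each edge of a triangulated sphere with $M$ triangles a delay in $\{0,k,\dots,wk\}$ in each direction, where $w\ge1$. Let $\tau$ be the resulting shortest-path delay between vertices.

Realize the triangles as equilateral with side $2wk$. Spread each delay uniformly along its edge, and use unit speed off the edges. A chord of a triangle is at least half as long as the boundary path around the corner that it cuts off, so chords give no shortcuts. Theorem 4.5(b) therefore evaluates all delayed sums exactly, in $O(w^2M\log M)$ operations per step.

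### 5.2. Inhomogeneous and non-exponential kernels

The bi-exponential kernel of [1], with travel time as the distance, has the form (2.4) with $\nu_0=2$. The local change of connectivity studied there multiplies it by indicator functions and raises $\nu_0$ to $4$. The operation count still applies, although the error estimate of Theorem 4.6 does not cover jumps.

A profile that is real analytic on the closed range of delays, such as a Gaussian, is within $\eta$ of a polynomial in $e^{-s}$ of degree $O(\log(1/\eta))$. It is therefore approximated by (2.4) with logarithmically many terms.

### 5.3. Neural fields in three dimensions

Theorem 4.5 fails in three dimensions, even for a thin slab with two conduction speeds. The proof adapts the classical lower-bound argument for addition circuits computing matrices without large blocks of ones; see [21].

**Theorem 5.1.** *For infinitely many $M$ there is a box in $\mathbb Z^3$ with $M$ vertices and thickness $O(\log^2M)$, with symmetric edge delays in $\{2k,6k\}$, that has the following property. If $\tau$ is its shortest-path delay, every delay network on its vertices with $|\tilde\tau-\tau|\le k$ has size at least $cM^2/\log^8M$, where $c>0$ is absolute.*

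*Proof.* Let $m$ be large, and put $n=m^2$, $t=\lceil2\ln(4n)\rceil$ and $K=t^2$. In the box $\{0,\dots,4m\}^2\times\{0,\dots,K+1\}$ take the *sources* $r=(2i,2j,0)$ with $1\le i,j\le m$ and the *receivers* $x=(2i,2j,K+1)$ with $m<i,j\le2m$.

**Step 1: choice of sets.** Attach independent random sets $A_r,B_x\subset\{1,\dots,K\}$, including each element independently with probability $1/t$. Call $(x,r)$ *disjoint* if $A_r\cap B_x=\emptyset$. This has probability $(1-1/K)^K\ge1/4$. So with probability at least $1/7$ there are at least $n^2/8$ disjoint pairs.

A random set misses a given set of size at least $K/2$ with probability at most $e^{-t/2}\le1/(4n)$. Hence the probability that some set of that size is missed by $K$ of the $A_r$ is at most $2^K4^{-K}$. The same holds for the $B_x$.

If $K$ sources and $K$ receivers formed only disjoint pairs, then either the union of their $A_r$ or its complement would be such a set. We can therefore fix sets with at least $n^2/8$ disjoint pairs and no $K\times K$ block of disjoint pairs.

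**Step 2: the medium.** Give delay $2k$ to the following edges, and $6k$ to all others:

- in layers $1,\dots,K$, the edges of each horizontal grid line whose fixed horizontal coordinate is odd;
- the vertical edges above each source and below each receiver;
- for a source $r$ over $(2i,2j)$, the edge from $(2i,2j,l)$ to $(2i+1,2j,l)$ whenever $l\in A_r$;
- for a receiver $x$ over $(2i,2j)$, the edge from $(2i-1,2j,l)$ to $(2i,2j,l)$ whenever $l\in B_x$.

Let $\sigma$ be $2k$ times the sum of the coordinates, and put $e(x,r)=\tau(x,r)-\sigma(x)+\sigma(r)$. A fast edge traversed in the increasing direction contributes $0$ to $e$. Every other step contributes at least $4k$.

A fast increasing path can leave the column of $r$ only in a layer $l\in A_r$. It then stays in that layer until it enters the column of a receiver whose set contains $l$, and it cannot leave that column. Conversely, every $l\in A_r\cap B_x$ gives such a path from $r$ to $x$. In all cases there is an increasing path with at most two slow edges. Thus $4k\le e\le8k$ for disjoint pairs, and $e=0$ for all other pairs.

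**Step 3: counting lines.** Define $\tilde e$ in the same way from $\tilde\tau$. It takes values in $\{-k,0,\dots,9k\}$, and a pair is disjoint exactly when $\tilde e\ge3k$.

Let $g$ be a gate that leads to a receiver. Classify the sources reaching $g$ by the value of $\sigma(r)$ plus the delay from $r$ to $g$. There are at most $11$ classes. Sources in one class have the same $\tilde e$ at every receiver reachable from $g$. Call a class *large* if it has at least $K$ members.

Follow the path of a disjoint pair $(x,r)$. At the input, the class of $r$ is a singleton. For at most $11Kn$ pairs it is small at the output. Charge every other pair to a line $g'\to g$ on its path where the class of $r$ changes from small to large.

For a given line there are at most $11K$ choices of $r$. For each choice there are fewer than $K$ choices of $x$, because each such $x$ is disjoint from the whole class of $r$ at $g$. The number of lines is therefore at least

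$$\frac{n^2/8-11Kn}{11K^2}.$$

Since $M\asymp nK$ and $K\asymp\log^2M$, the theorem follows. ∎

## 6. Concluding remarks

On a surface of genus zero, with a time step comparable to the mesh size, travel-time delays can be summed at almost the cost of a local operator. Beyond a lower bound on the speed, no regularity of the medium is used. Theorem 5.1 shows that the restriction on the dimension is necessary for delay networks. It does not address algorithms that exploit cancellation.

The result has limitations. Rounding the delays makes the solver first order, so the higher orders considered in [1] for smooth solutions are not retained. The kernel must be of the form (2.4) or be well approximated by it. We have not optimized the logarithms or tested the algorithm numerically. Surfaces with handles remain open, because Step 2 of Proposition 4.2 uses planarity.
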